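# A Universal Stable Law for Bayes Factors under Dependent Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression, the posterior odds of false discoveries are governed by averages of Bayes factors over the choice of extraneous predictors. These averages are heavy tailed and dependent. Yang and Womack obtained a stable limit by treating their terms as independent, and left the dependent case open. We prove that the totally skewed 1-stable (Landau) law holds for every Gaussian correlation matrix whose effective rank is at least some positive power of its dimension. No stationarity, mixing, block structure or bound on individual correlations is required. Dependence can change the centre and the scale of the limit, but not its shape. We deduce the limit law of the posterior probability of the true model under a modified Zellner–Siow prior and a Poisson model prior, up to and including the critical size $n/\log n$. The same theorem gives the Landau limit of the harmonic mean $p$-value under dependence.

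## 1 Introduction

Let $y\in\mathbb R^n$ follow the linear model
$$y=\alpha\mathbf 1+X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X$ has centred columns $x_1,\dots,x_p$. The true model $M_T$ has support $T=\{j:\beta_j\ne0\}$, and both $p$ and $|T|$ may grow with $n$. We ask for the sampling distribution of $\Pr(M_T\mid y)$.

Most of the literature gives conditions under which this probability tends to one [5, 11, 19], or upper bounds on the rate [14]. Yang and Womack [20] observed that a finer analysis leads to stable laws. Under a Poisson prior on model size, the models with one extraneous predictor contribute approximately a multiple of
$$S=\frac1m\sum_{j=1}^m e^{Z_j^2/2},\qquad Z\sim N(0,R),\tag{1}$$
where $R$ is the partial correlation matrix of the $m$ extraneous predictors. The summands have infinite mean. Yang and Womack found the limit for independent summands and proposed the dependent case as future work. With two or more extraneous predictors, the Bayes factors are dependent even for an orthogonal design.

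The standard stable limit theorems for dependent sums use stationarity, mixing and anti-clustering conditions [3, 7]. The closest Gaussian result is that of Sly and Heyde [16], which covers tail index one for a fixed stationary long-memory sequence. In that setting the extremes do not cluster and the limit is the independent one. The same question arises in combining $p$-values. Wilson's Landau calibration of the harmonic mean [17] is derived under independence, and Ota [12] analyses the Cauchy combination at fixed levels under equicorrelation.

The columns of a design have no natural ordering. Their extremes may occur in overlapping clusters of polynomial size. We show that the single condition
$$\operatorname{tr}R^2\le m^{2-\delta}\quad\text{for some }\delta>0$$
nevertheless forces a Landau limit.

Section 2 states the results for regression. Section 3 states the stable law on which they rest. Section 4 concludes, and Section 5 contains the proofs.

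### 1.1 Notation

Put $k=|T|$, $m=p-k$, $N=n-k-1$ and $\nu=\|X\beta\|^2/\sigma^2$. For a model $M_A$, let $H_A$ project onto the span of $\mathbf 1$ and the columns in $A$, and let $r_A^2$ be the coefficient of determination. For $j\notin T$ set
$$u_j=\frac{(I-H_T)x_j}{\|(I-H_T)x_j\|},\qquad R_{ij}=\langle u_i,u_j\rangle,\qquad Z_j=\langle u_j,\epsilon\rangle/\sigma .$$
The Landau variable $\Lambda$ is defined by
$$\log Ee^{iu\Lambda}=\int_0^\infty\big(e^{iux}-1-iux1_{\{x\le1\}}\big)\frac{dx}{x^2}.$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2 Main results

### 2.1 Mixture of $g$-priors and the Bayes factor

We use the beta-prime modification [10, 20] of the Zellner–Siow prior [21]. For a model with $a$ predictors, not counting the intercept, the marginal likelihood is proportional to
$$\Gamma\Big(\frac{a+1}2\Big)\Gamma\Big(\frac{n-a-1}2\Big)(1-r_A^2)^{-(n-a-2)/2}.\tag{2}$$
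Let $\overline{BF}_\ell$ be the average of $BF_{A:T}$ over all $A\supset T$ with $\ell$ extraneous predictors. Define
$$\kappa_\ell=\frac{\Gamma(\frac{k+1+\ell}2)\Gamma(\frac{N-\ell}2)}{\Gamma(\frac{k+1}2)\Gamma(\frac N2)}\Big(\frac N{n-1+\nu}\Big)^{\ell/2},\qquad \kappa=\kappa_1\asymp\sqrt{\frac{k+1}{n+\nu}} .$$

### 2.2 Model prior

Model size has a Poisson prior with fixed rate $\lambda$, truncated at $q\le p$. Models of equal size are equally likely [18, 20]. The posterior odds of all models with $\ell$ extraneous predictors added to $T$, against $M_T$, are then $\lambda^\ell\,\overline{BF}_\ell/\ell!$.

### 2.3 Assumptions

**Assumption 1 (design).** Any $q$ columns of $X$ are linearly independent, and $\operatorname{tr}R^2\le m^{2-\delta}$ for a fixed $\delta>0$.

**Assumption 2 (growth).** We have $m\to\infty$, $k\log n=O(n)$, and $k+\log m\le q\le fn$ for a fixed $f<1$.

**Assumption 3 (signal).** We have $q=p$ and $\nu=O(n)$. The smallest eigenvalue $\zeta_{\min}$ of $X'X/n$ satisfies
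$$n\zeta_{\min}\min_{j\in T}\beta_j^2\ge C_0\sigma^2\log n,$$
where $C_0$ is sufficiently large in terms of $f$ and the bound on $k\log n/n$.

**Remark 1.** Assumption 1 says that the effective rank $m^2/\operatorname{tr}R^2$ is at least $m^\delta$. This holds whenever $\|R\|_{\rm op}\le m^{1-\delta}$, and hence for arbitrary diagonal blocks of size $m^{1-\delta}$. Assumptions 1 and 2 allow $p$ to be any power of $n$. Assumption 3 serves only to discard models that omit a true predictor.

### 2.4 Result

Let $a_m\asymp1$ and $b_m\asymp\sqrt{\log m}$ be the constants that Theorem 2 below attaches to $R$, and put
$$\Lambda_m=\sqrt{\pi\log m}\,(S-b_m)/a_m .$$

**Theorem 1.** Under Assumptions 1 and 2, $\Lambda_m\to\Lambda$ in distribution, and the following hold.

(i) For each fixed $\ell\ge1$,
$$\overline{BF}_\ell=\kappa_\ell\, b_m^\ell\Big(1+\frac{\ell a_m}{b_m\sqrt{\pi\log m}}\big(\Lambda_m+o_P(1)\big)\Big).$$

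(ii) The posterior probability of the true model satisfies
$$-\log\Pr(M_T\mid y,\ A\supseteq T)=\lambda\kappa\Big(b_m+\frac{a_m}{\sqrt{\pi\log m}}\big(\Lambda_m+o_P(1)\big)\Big).$$

(iii) Given $A\supseteq T$, the posterior law of $|A\setminus T|$ is within $o_P(1)$ of Poisson$(\lambda\kappa b_m)$ in total variation.

If Assumption 3 also holds, then (ii) and (iii) hold without conditioning on $A\supseteq T$.

*Proof.* See Section 5.3.

Combining this with Theorem 2(ii) gives the following.

**Corollary 1.** Under Assumptions 1–3, $\Pr(M_T\mid y)\to1$ in probability if and only if $k\log m=o(n)$. If $k\log m/n\to t$, $\nu/n\to C_1$ and $\operatorname{tr}R^2=m^{1+o(1)}$, then
$$\Pr(M_T\mid y)\ \xrightarrow{P}\ \exp\Big(-2\lambda\sqrt{\frac{t}{\pi(1+C_1)}}\Big).$$

**Remark 2.** Treating the Bayes factors as independent gives the wrong constant once two predictors are added. For $R=I$ it predicts $\overline{BF}_2/\kappa_2\sim2\log m$, whereas the true value is $(4/\pi)\log m$.

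Theorem 1 of [20] asserts consistency at $k=n/\log n$. Its Assumption 1(iii) requires a certain Gaussian maximum to be $O(\sqrt{\log\log n})$. Under the eigenvalue assumption of [20], Sudakov's inequality makes that maximum at least $c\sqrt{\log m}$. That theorem therefore does not apply when $m$ is a power of $n$.

## 3 Stable law

**Theorem 2.** Let $Z\sim N(0,R)$, where $R=R_m$ is any sequence of $m\times m$ correlation matrices with $\operatorname{tr}R^2\le m^{2-\delta}$ for a fixed $\delta>0$. Let $S$ be given by (1).

(i) There are deterministic $a_m\asymp1$ and $b_m\asymp\sqrt{\log m}$ such that
$$\frac{\sqrt{\pi\log m}}{a_m}\,(S-b_m)\ \xrightarrow{d}\ \Lambda .$$

(ii) If $\operatorname{tr}R^2=m^{1+o(1)}$, then $a_m\to1$ and $b_m\sim2\sqrt{(\log m)/\pi}$.

(iii) Let $P_j$ be the $p$-values of the $Z_j$, all one-sided or all two-sided. There are deterministic $a_m'\asymp1$ and $b_m'\asymp\log m$ such that
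$$\frac1{a_m'}\Big(\frac1m\sum_{j}\frac1{P_j}-b_m'\Big)\ \xrightarrow{d}\ \Lambda .$$
Under the condition of (ii), $a'_m\to1$.

*Proof.* See Section 5.2, which also gives formulas for the constants.

**Remark 3.** No subpolynomial lower bound on the effective rank suffices for (i). To see this, repeat each of $r\to\infty$ independent variables $m/r$ times. The effective rank is $r$, and $S$ fluctuates on the scale $(\log r)^{-1/2}$, so (i) fails when $r=m^{o(1)}$. Taking $r=m^\delta$ gives $a_m\to\delta^{-1/2}$, so the scale does depend on the design.

With bounded effective rank the shape can change too. If all correlations equal $\varrho\in(0,1)$, the law of large numbers gives $S\to\varrho^{-1/2}e^{W^2/2}$, where $W$ is the common normal factor.

The proof starts from size-biasing. Weighting the law of $Z$ by $e^{Z_j^2/2}$ makes $Z_j$ uniform on the line and creates a cluster of large summands around $j$. The Landau law results if the logarithm of the cluster's weight is locally linear in $Z_j$, and if the cluster decouples from the remaining sum. The main work is to derive both properties from the effective rank alone.

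Several tools come from elsewhere. The change of measure is in the spirit of Siegmund and Yakir [15], and its link with infinite divisibility is surveyed in [2]. Lemma 4 is a superconcentration argument in the sense of Chatterjee [6]. The use of overlap arrays and of a duplication property follows ideas of Arguin and Aizenman [1] and Panchenko [13] in spin glass theory. We cannot perturb the model as is customary there, so we obtain duplication from convexity.

## 4 Conclusion

The stable law proposed in [20] holds for every design of polynomial effective rank. It determines the fluctuations of each layer of overfitted models and of the posterior probability of the true model. At the critical growth rate, the posterior retains a Poisson number of false discoveries.

We have not classified the limits for subpolynomial effective rank. For $p>n$, our statements about the posterior are conditional on $A\supseteq T$.

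## 5 Appendix

### 5.1 Lemmas

Sections 5.1 and 5.2 use their own notation. Let $u_1,\dots,u_M$ be unit vectors, $g$ a standard Gaussian vector, $Z_i=\langle u_i,g\rangle$, $R_{ij}=\langle u_i,u_j\rangle$ and $L=\log M$. Assume that, for a fixed $\gamma\in(0,1)$,
$$\max_j\frac1M\sum_i|R_{ij}|\le M^{-\gamma}.\tag{3}$$
Put $\rho=\gamma/100$. All statements are for large $M$.

Let $\phi,\Phi$ be the standard normal density and distribution function. We treat two cases together:
$$\xi(z)=e^{z_+^2/2},\ c_M=\sqrt{2\pi L};\qquad\text{or}\qquad \xi(z)=\frac1{1-\Phi(z)},\ c_M=1 .$$
In both, $\xi(z)\ge e^{z_+^2/2}$, and $h=(\log\xi)'$ is nondecreasing and 1-Lipschitz, with $z_+\le h(z)\le z_++1$ and $h(z)z_-\le1$. Set
$$w_i=c_M\xi(Z_i)/M,\qquad Y=\sum_iw_i,\qquad \zeta_i=h(Z_i)/\sqrt L,$$
so that $\nabla w_i=\sqrt L\,w_i\zeta_iu_i$.

Define $\psi=c_M\xi\phi/\sqrt L$ and $\Psi(z)=\sqrt L\int_{-\infty}^z\psi$. The function $\psi$ is 1-Lipschitz, at most 3 for $z\le2\sqrt L$, and at least $\rho$ for $z\ge\rho\sqrt L$. Also
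$$\Psi(-\rho\sqrt L)\le M^{-c},\qquad cL\le\Psi(\rho\sqrt L)\le\Psi(2\sqrt L)\le CL .$$

Let $J$ be a uniform index independent of $g$, and put $g(z)=g+(z-Z_J)u_J$. Conditioning on $Z_j$ gives, for any nonnegative or integrable $\Xi$,
$$\sum_jE[w_j\,\Xi(j,g)]=E\int\Xi(J,g(z))\,d\Psi(z).\tag{4}$$

Call $i,j$ *neighbours*, written $i\sim j$, if $R_{ij}\ge\rho$. Define
$$D_j=\sum_{i\sim j}w_i,\qquad G_j(i)=\frac{w_i1_{\{i\sim j\}}}{D_j},\qquad v_j=\sum_iG_j(i)\zeta_iu_i,\qquad \theta_j=\langle v_j,u_j\rangle .$$
Thus $\nabla\log D_j=\sqrt L\,v_j$. Finally, put
$$D^*=\max_jD_j,\qquad V=\sum_jw_jD_j,\qquad U=\sum_{i,j:\,R_{ij}<2\rho}|R_{ij}|w_iw_j .$$

**Lemma 1.** Let $\bar w(z)=c_M\xi(z\wedge2\sqrt L)/M$. If $Z,Z'$ are jointly standard normal with correlation at most $r$, where $r\ge0$, then
$$E\bar w(Z)\le CL/M,\qquad E\bar w(Z)\bar w(Z')\le CL^2M^{9r-2}.$$
Moreover $\Pr(U>M^{-\gamma/2})\to0$.

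*Proof.* The first bound follows from $\Psi(2\sqrt L)\le CL$ and the Gaussian tail bound. The derivative of $E\bar w(Z)\bar w(Z')$ in the correlation is $E\bar w'(Z)\bar w'(Z')$, and $0\le\bar w'\le3\sqrt L\,\bar w$. Gronwall's inequality gives the second bound. The event $\max_iZ_i\le2\sqrt L$ has probability at least $1-1/M$, and by (3) the expectation of $U$ on it is at most $CL^2M^{18\rho-\gamma}$. ∎

**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-M^{-c}$ on which $D_J(g)\le D_J(g(\rho\sqrt L))<M^{-\gamma/2}$ and
$$\sum_{i\not\sim J}|w_i(g(z))-w_i(g)|\le M^{-\gamma/2}\qquad(-\rho\sqrt L\le z\le2\sqrt L).$$
In particular, for these $z$,
$$Y(g(z))=Y(g)+D_J(g(z))+O(M^{-\gamma/2}).\tag{5}$$

*Proof.* Let $\mathcal E$ be the event
$$\max_iZ_i\le2\sqrt L,\qquad |Z_J|\le\rho\sqrt L,\qquad \sum_i|R_{iJ}|w_i\le M^{-3\gamma/4}.$$
Its probability is as stated, by (3) and Lemma 1. Passing to $g(z)$ shifts $Z_i$ by $(z-Z_J)R_{iJ}$.

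For $i\not\sim J$, this shift is at most $3\rho\sqrt L$, and its absolute value is at most $3\sqrt L|R_{iJ}|$. So $w_i$ changes by at most $9LM^{9\rho}|R_{iJ}|w_i$. For $i\sim J$ and $z=\rho\sqrt L$, the shift lies in $[0,2\rho\sqrt L]$, so $w_i$ grows by a factor at most $M^{6\rho}$. Sum over $i$. ∎

**Lemma 3.** If $M^{-\gamma/2}\le D_j\le M$, then $Z_i\le2\sqrt L$ for all $i\sim j$, and
$$G_j\{i:\zeta_i<\rho\}\le M^{-\gamma/3},\qquad \rho^2/2\le\theta_j\le\|v_j\|\le3 .$$

*Proof.* If $Z_i>2\sqrt L$, then $w_i>M$. By (3), $j$ has at most $M^{1-\gamma}/\rho$ neighbours. Those with $Z_i<\rho\sqrt L$ have total weight at most $CLM^{-\gamma+\rho^2/2}$. Every other neighbour has $\zeta_i\ge\rho$ and $R_{ij}\ge\rho$. ∎

We record some consequences. The map $z\mapsto D_J(g(z))$ is nondecreasing, starts below $M^{-\gamma/2}$ and tends to infinity. So for $-\gamma L/2\le t\le L$ there is a unique $z_t=z_t(J,g)\le2\sqrt L$ at which it equals $e^t$. Write
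$$g_t=g(z_t),\qquad G^t=G_J(g_t),\qquad \chi_t=\psi(z_t)/\theta_J(g_t).$$
Implicit differentiation gives
$$\partial_t\Psi(z_t)=\chi_t,\qquad \nabla z_t=u_J-\frac{v_J(g_t)}{\theta_J(g_t)},\qquad \|\nabla z_t\|\le C.\tag{6}$$
We always have $\chi_t\le C$. On $\mathcal E$ we also have $z_t\ge\rho\sqrt L$ and $\chi_t\ge c$.

For bounded $t$, $|z_t-z_0|\le C/\sqrt L$. Hence
$$C^{-1}G^0\le G^t\le CG^0,\qquad |\zeta_i(g_t)-\zeta_i(g_0)|\le C/L.\tag{7}$$
For an interval $I\subset[-\gamma L/2,L]$, formula (4) becomes
$$\sum_jE[w_j\,\Xi(j,g);\ \log D_j\in I]=\int_IE[\chi_t\,\Xi(J,g_t)]\,dt.\tag{8}$$
In particular, for fixed $\varepsilon>0$,
$$E\sum_jw_jD_j1_{\{D_j\le\varepsilon\}}\le C\varepsilon+CLM^{-\gamma/2}.\tag{9}$$

Let $Y^\circ$ be $Y$ minus its median. By Lemma 1 the median is at most $CL$. Let $P_s$ be the Ornstein–Uhlenbeck semigroup. We use the standard identity [6]
$$\operatorname{Cov}(f_1,f_2)=\int_0^\infty e^{-s}E\langle\nabla f_1,P_s\nabla f_2\rangle\,ds.\tag{10}$$

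**Lemma 4.** Let $F$ be a fixed Lipschitz function with $F'$ compactly supported, and let $f=F(Y^\circ)$. Then
$$\|\nabla f\|_2^2\le CL\int F'^2,\qquad \|P_s\nabla f\|_2\le e^{-cLs}\|\nabla f\|_2+O(M^{-c}).\tag{11}$$
The variables $Y^\circ$, $V$ and $D^*$ are tight. So are $V(g_t)$ and $D^*(g_t)$, uniformly in $t\in[0,1]$.

*Proof.* Where $F'(Y^\circ)\neq0$, all $Z_i$ are at most $2\sqrt L$. By (4),
$$\|\nabla f\|_2^2=E\int F'(Y^\circ(g(z)))^2\,\frac{dY(g(z))}{dz}\,h(z)\sqrt L\,\psi(z)\,dz .$$
The function $Y(g(z))$ is convex in $z$, so it has at most two monotone pieces. Changing variables on each gives the first bound.

Let $g'$ be a standard Gaussian vector with correlation $\rho$ to $g$, and let $(\nabla f)_d$ be the Hermite component of degree $d$. By Lemma 1 and (3),
$$\sum_d\rho^d\|(\nabla f)_d\|_2^2=E\langle\nabla f(g),\nabla f(g')\rangle=O(L^3M^{9\rho-\gamma}).$$
So the degrees $d\le\gamma L/(4\log(1/\rho))$ carry squared norm $O(M^{-\gamma/4})$. This gives the second bound.

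By (10) and (11), $\operatorname{Var}f\le C\int F'^2+o(1)$. Let $F$ rise linearly from 0 to 1 on $[0,K]$, and then on $[-K,0]$. We obtain $\Pr(|Y^\circ|\ge K)\le C/K+o(1)$.

Next apply (4) to $E[V;|Y^\circ|\le K]$. The complement of $\mathcal E$ and the range $D_J<M^{-\gamma/2}$ contribute $o(1)$. Elsewhere $D_J\,d\Psi\le C\,dD_J$, and (5) confines $D_J$ to an interval of length $2K+1$. So this expectation is bounded, and $V$ is tight. Then $D^*$ is tight because
$$\rho^2D_j^2\le\Big\|\sum_{i\sim j}w_iu_i\Big\|^2\le V+U .$$

On $\mathcal E$, passing from $g$ to $g_t$ increases the weights by at most 4 in total. Hence $D^*(g_t)\le D^*+4$ and $V(g_t)\le V+8D^*+16$. ∎

For sequences of $[0,1]$-valued random variables, write $A\prec B$ if every subsequential joint limit in law has $B>0$ almost surely on $\{A>0\}$. Equivalently, $\Pr(A>\alpha,\ B<\varepsilon_M)\to0$ for every $\alpha>0$ and every sequence $\varepsilon_M\to0$. This relation is transitive and is preserved by contiguous changes of measure. Put
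$$\Delta_{jab}(l)=R_{bj}R_{al}-R_{aj}R_{bl}.$$

**Lemma 5 (duplication).** Draw $a,b$ independently from $G^0$. Fix $\varepsilon>0$ and a continuous $\varphi:[-1,1]\to[0,1]$. Then $A\prec B$, where
$$A=\sum_lG^0(l)\varphi(R_{Jl}),\qquad B=\sum_lG^0(l)\varphi(R_{Jl})\big(1-|\Delta_{Jab}(l)|/\varepsilon\big)_+ .$$

*Proof.* Fix $K\ge1$. Put $s=K/L$, $\tau^2=1-e^{-2s}$ and $g'=e^{-s}g+\tau g''$, with $g''$ an independent standard Gaussian vector. The pair $(g,g')$ is exchangeable. Let $G'$ be the measure $G^0$ computed from $(J,g')$. Define $A',B'$ with $G'$ in place of $G^0$, keeping the same $a,b$.

*Step 1: $A'-B'$ is small.* Draw $l$ from $G'$ and put $x=u_l$. Given $(J,g',l)$, the vector $g$ is Gaussian with covariance $\tau^2I$. Integration by parts and (6) give
$$E[-\partial_x^2z_0(J,g)]\le C/\tau .$$
Let $\mu=\langle x,v_J(g_0)\rangle/\theta_J(g_0)$, so that $x-\mu u_J$ is orthogonal to $v_J(g_0)$. Differentiate the identity $\log D_J(g_0)=0$ twice along $x$. Since $h'\ge0$, we get, almost everywhere,
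$$-\theta_J(g_0)\,\partial_x^2z_0\ \ge\ \sqrt L\sum_iG^0(i)\,\zeta_i(g_0)^2(R_{il}-\mu R_{iJ})^2 .$$
By Lemma 3, it follows that
$$E\sum_iG^0(i)(R_{il}-\mu R_{iJ})^2\le CK^{-1/2}+o(1).$$
Now $\Delta_{Jab}(l)=R_{bJ}(R_{al}-\mu R_{aJ})-R_{aJ}(R_{bl}-\mu R_{bJ})$. Therefore
$$0\le E(A'-B')\le CK^{-1/4}/\varepsilon+o(1).\tag{12}$$

*Step 2: $G^0$ and $G'$ have the same negligible sets.* By (6) and (10), $z_0(J,g')-z_0(J,g)=O_P(L^{-1/2})$. Since $\max_i|Z_i|=O_P(\sqrt L)$, the differences $d_i=Z_i(g'_0)-Z_i(g_0)$ satisfy, uniformly in $i$,
$$|d_i|\le\tau|\eta_i|+O_P(L^{-1/2}),\qquad \eta_i=\langle u_i-R_{iJ}u_J,g''\rangle .$$
Also $G'(i)/G^0(i)\le\exp(3\sqrt L|d_i|+d_i^2/2)$. Given $(J,g)$, each $\eta_i$ is centred normal with variance at most one. Hence $\sum_iG'(i)^2/G^0(i)$ is tight for fixed $K$. By exchangeability, so is $\sum_iG^0(i)^2/G'(i)$.

By Cauchy–Schwarz, every joint limit of $(A,B,A',B')$ therefore has $\{A>0\}=\{A'>0\}$ and $\{B>0\}=\{B'>0\}$ almost surely.

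*Step 3.* Fix a subsequential limit of $(A,B)$. For each $K$, extend it to a limit of all four variables. The variables $A$ and $A'$ have the same law. So (12) gives, in the limit,
$$\Pr(A>0,B=0)=\Pr(A'>0,B'=0)\le\Pr(0<A<\alpha)+\frac{CK^{-1/4}}{\varepsilon\alpha}.$$
Let $K\to\infty$ and then $\alpha\to0$. ∎

The next proof uses the Dovbysh–Sudakov theorem [8, 9]. It concerns an infinite random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. The theorem says that the off-diagonal entries are distributed as $\langle n_a,n_b\rangle$, where $n_1,n_2,\dots$ are drawn independently from a random probability measure on the unit ball of a separable Hilbert space.

**Lemma 6 (rigidity).** The following hold in probability.

(a) If $a$ is drawn from $G^0$, then $\sum_l|R_{al}|\,w_l(g)\to0$.

(b) For each fixed $t$, $\chi_t-\chi_0\to0$.

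*Proof.* *Step 1: a common sampling measure.* Let $Q$ be the law of a pair $(j,g)$ with density proportional to $w_j1_{\{1\le D_j\le e\}}$, relative to counting measure times Gaussian measure. By (8), the normalising constant lies in $[c,C]$. Also by (8), $Q$ is mutually contiguous with the law of $(J,g_t)$ for $t$ uniform on $[0,1]$. Thus $V$ and $D^*$ are tight under $Q$.

The $g$-marginal of $Q$ has density proportional to
$$W=\sum_jw_j1_{\{1\le D_j\le e\}}\le V .$$
Since $W$ is tight under $Q$, this marginal is contiguous to the Gaussian law, and so $U\to0$ under $Q$. Since $Q(W\le\varepsilon)\le C\varepsilon$, both $1/W$ and $1/V$ are tight.

Define the probability measure $\omega(i)=w_iD_i/V$. Call a random index $i$ *regular* if, under $Q$, the pair $(i,g)$ has density at most $Cw_iD_i$. Three indices are regular:

- the index $j$, because $D_j\ge1$;
- a draw from $\omega$, because $W\le V$;
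- a draw from $G_j$, because $D_j\ge 1$ and $\sum_{j\sim i}w_j=D_i$.

Let $i$ be regular. By (9), $1/D_i$ is tight. By (9) and the symmetry of $\sim$,
$$E_Q\,G_i\{l:D_l\le\varepsilon\}\le C\varepsilon+o(1).$$
On the neighbours of $i$ we have $\omega(l)/G_i(l)=D_iD_l/V$. It follows that a random set of neighbours of $i$ has $G_i$-mass tending to zero if and only if its $\omega$-mass does. Note also that $Q(j\mid g)\le(V/W)\,\omega(j)$.

*Step 2: the limiting geometry.* Given $g$, draw $i_1,i_2,\dots$ independently from $\omega$. Take any subsequence along which the array $(R_{i_ai_b})$ converges in law, and let $\Gamma$ be the random measure representing the limit. We have
$$\sum_{R_{il}<2\rho}\omega(i)\omega(l)|R_{il}|\le(D^*/V)^2\,U\to0 .$$
By continuity, all inner products of points in $\operatorname{supp}\Gamma$, including squared norms, lie in $\{0\}\cup[2\rho,1]$. For nonzero $n\in\operatorname{supp}\Gamma$, define
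$$\underline q(n)=\inf\{\langle n,n'\rangle:\ n'\in\operatorname{supp}\Gamma,\ \langle n,n'\rangle>0\}\ \ge\ 2\rho .$$

The index $i_1$ is regular and $\log D_{i_1}$ is tight. By (8), the law of $(i_1,g)$ on $\{|\log D_{i_1}|\le K\}$ is dominated by a constant times the law of $(J,g_t)$ with $t$ uniform on $[-K,K]$. By (7) and Step 1, Lemma 5 therefore holds on $\{i_2\sim i_1,\ i_3\sim i_1\}$ with $(J,a,b)$ replaced by $(i_1,i_2,i_3)$, and with $G^0$ replaced by the restriction of $\omega$ to the neighbours of $i_1$.

Take $\varphi$ positive exactly on $(\rho,r)\cap[-1,1]$. The resulting $\omega$-integrals converge in law to the corresponding $\Gamma$-integrals, jointly with the overlaps of $i_1,i_2,i_3$. Indeed, their joint moments are expectations of continuous functions of finitely many entries of the array.

We obtain the following, almost surely, for $\Gamma^{\otimes3}$-almost every $(n_1,n_2,n_3)$ with $\langle n_1,n_2\rangle>0$ and $\langle n_1,n_3\rangle>0$. For all rational $r>\underline q(n_1)$ and $\varepsilon>0$, there is $n\in\operatorname{supp}\Gamma$ with
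$$\rho<\langle n_1,n\rangle<r,\qquad \big|\langle n_1,n_3\rangle\langle n_2,n\rangle-\langle n_1,n_2\rangle\langle n_3,n\rangle\big|<\varepsilon .$$
Since $n_1$ lies in the support, we may choose $n_3$ within $\varepsilon$ of $n_1$. Then
$$\langle n_2,n\rangle=\frac{\langle n_1,n_2\rangle}{\|n_1\|^2}\langle n_1,n\rangle+O(\varepsilon),$$
which is positive for small $\varepsilon$. Letting $\varepsilon\downarrow0$ and $r\downarrow\underline q(n_1)$ gives
$$\underline q(n_2)\le\frac{\langle n_1,n_2\rangle}{\|n_1\|^2}\,\underline q(n_1).$$
Exchange $n_1$ and $n_2$, multiply the two inequalities, and cancel $\underline q(n_1)\underline q(n_2)>0$. The result is
$$\langle n_1,n_2\rangle^2\ge\|n_1\|^2\|n_2\|^2 .$$
So two draws from $\Gamma$ are almost surely either orthogonal or positive multiples of each other.

This holds for every subsequential limit. Now draw $a,b,l$ independently from $G_j$. By Step 1, under $Q$,
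$$\Delta_{jab}(l)\xrightarrow{P}0,\qquad \Pr(a\sim b)\to1,\qquad \sum_{i\sim a,\ i\not\sim j}w_i\xrightarrow{P}0.\tag{13}$$

*Step 3: proof of (a).* Let $t$ be uniform on $[0,1]$ and draw $a$ from $G^t$. By Lemma 2,
$$\sum_l|R_{al}|w_l(g)\le\sum_{l\sim a,\ l\not\sim J}w_l(g_t)+\sum_{l\not\sim a}|R_{al}|w_l(g_t)+o_P(1).$$
The first sum tends to zero by (13). The $G^t$-average of the second is at most $U(g_t)$, which tends to zero by Step 1. By (7), we may replace $G^t$ by $G^0$.

*Step 4: proof of (b).* Let $\beta$ be a smooth function that is positive on $(1,e)$ and zero elsewhere. For fixed $j$ and neighbours $a,b$ of $j$, set
$$x=R_{bj}u_a-R_{aj}u_b,\qquad d_{ab}=\zeta_bR_{bj}-\zeta_aR_{aj},\qquad \Xi=w_jw_aw_b\,\beta(D_j)\,\zeta_a\zeta_bd_{ab}.$$
Then $\langle x,u_l\rangle=\Delta_{jab}(l)$ and $\langle x,u_j\rangle=0$. Direct computation gives
$$\partial_x\log(w_jw_aw_b)-\langle x,g\rangle=\sqrt L\,R_{ab}d_{ab}+R_{bj}(h(Z_a)-Z_a)-R_{aj}(h(Z_b)-Z_b).$$
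On $\{1\le D_j\le e\}$, the last two terms are bounded after multiplication by $\zeta_a\zeta_b$. On the same set,
$$\partial_x(\zeta_a\zeta_bd_{ab})=O(L^{-1/2}),\qquad |\partial_xD_j|\le C\sqrt L\sum_lG_j(l)|\Delta_{jab}(l)| .$$
Sum the identity $E[\partial_x\Xi-\langle x,g\rangle\Xi]=0$ over $j,a,b$ and divide by $\sqrt L$. With $a,b,l$ drawn from $G_j$, this gives
$$\big|E_Q\big[\beta(D_j)D_j^2\,R_{ab}\,\zeta_a\zeta_b\,d_{ab}^2\big]\big|\le C\,E_Q|\Delta_{jab}(l)|+CL^{-1/2}\to0 .$$
The integrand is bounded. By (13) and Lemma 3, $R_{ab}\zeta_a\zeta_b\ge\rho^3$ with probability tending to one. Hence $d_{ab}\to0$ in $Q$-probability.

By (7), the same holds at $(J,g_0)$ when $a$ is drawn from $G^0$ and $b$ from $G^t$, for any fixed $t$. Averaging over $a$ and $b$ gives $\theta_J(g_t)-\theta_J(g_0)\to0$. Finally, $\psi(z_t)-\psi(z_0)=O(L^{-1/2})$. ∎

### 5.2 Proof of Theorem 2

Put $\bar a=E\chi_0\asymp1$ and $\bar b=E\Psi(z_0)\asymp L$. We first show that (3) implies
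$$\frac{Y-\bar b-\bar a\log\bar a}{\bar a}\ \xrightarrow{d}\ \Lambda.\tag{14}$$

#### 5.2.1 An approximate Stein equation

For $F\in C_c^\infty(\mathbb R)$, define
$$\mathcal AF(x)=\int_0^\infty\big(F(x+r)-F(x)1_{\{r\le1\}}\big)\frac{dr}r .$$
The ranges $r<1/K$ and $r>K$ contribute $O(1/K)$, uniformly in $x$. The function $\mathcal AF$ is continuous and vanishes at infinity.

By (4) and (5),
$$E[YF(Y^\circ)]=E\int F\big(Y^\circ+D_J(g(z))\big)\,d\Psi(z)+o(1).$$
Here both integrands vanish for $z>2\sqrt L$, the remaining $\Psi$-mass is $O(L)$, and all errors are $O(M^{-c})$.

Subtract $F(Y^\circ)1_{\{z\le z_0\}}$ from the integrand. The range $D_J<M^{-\gamma/2}$ then contributes $o(1)$. Elsewhere, substitute $r=e^t=D_J(g(z))$, so that $d\Psi=\chi_t\,dr/r$. Lemma 6(b) and the bound $\chi_t\le C$ give
$$E[YF(Y^\circ)]=E[\Psi(z_0)F(Y^\circ)]+E[\chi_0\,\mathcal AF(Y^\circ)]+o(1).\tag{15}$$

#### 5.2.2 Decoupling

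Let $f=F(Y^\circ)$. It does not depend on $J$, so we may apply (10) conditionally on $J$.

Consider first $\operatorname{Cov}(\Psi(z_0),f)$. By (6), $\|\nabla\Psi(z_0)\|\le C\sqrt L$. By (11), the times $s>K/L$ contribute at most $Ce^{-cK}+o(1)$ to (10).

For $s\le K/L$ and $Z_l\le2\sqrt L$, the bounds on $h$ give $P_sw_l\le C_Kw_l$. We also have $|\langle u_i,\nabla f\rangle|\le C\sqrt L\sum_l|R_{il}|w_l$. So on $\mathcal E$, by (6),
$$\frac{|\langle\nabla\Psi(z_0),P_s\nabla f\rangle|}L\le C_K\Big(\sum_l|R_{Jl}|w_l(g)+\sum_aG^0(a)\sum_l|R_{al}|w_l(g)\Big).$$
To use Lemma 6(a), we need only convergence in probability for a draw $a$. For this, apply the preceding bound separately to
$$L^{-1/2}|\langle u_J,P_s\nabla f\rangle|\qquad\text{and}\qquad L^{-1/2}|\langle u_a,P_s\nabla f\rangle|,$$
with $a$ drawn from $G^0$. Both tend to zero in probability, uniformly in $s\le K/L$, by the definition of $\mathcal E$ and Lemma 6(a). Both are bounded in $L^2$ by (11), so their means tend to zero. By (6), the times $s\le K/L$ therefore contribute $o(1)$. Letting $K\to\infty$ gives
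$$\operatorname{Cov}(\Psi(z_0),f)\to0 .$$

Next, Lemma 6(b) shows that, for each fixed $K$,
$$E\big|\chi_0-(\Psi(z_K)-\Psi(z_0))/K\big|\to0 .$$
The approximating function has gradient at most $C\sqrt L/K$. By (10) and (11), its covariance with $f$ is at most $C/K+o(1)$ in absolute value. Hence $\operatorname{Cov}(\chi_0,f)\to0$. By uniform approximation, the same holds with $\mathcal AF$ in place of $F$.

Equation (15) now reads
$$E[(Y-\bar b)F(Y^\circ)]=\bar a\,E[\mathcal AF(Y^\circ)]+o(1).\tag{16}$$

#### 5.2.3 Identification of the limit

By tightness, we can choose $F\ge0$ with $EF(Y^\circ)\ge1/2$. Then (16) shows that $\bar b$ is within a constant of the median of $Y$. Take any subsequence along which this difference converges, $Y-\bar b\to Y_\infty$ in law, and $\bar a\to a>0$. Then
$$E[Y_\infty F(Y_\infty)]=a\,E[\mathcal AF(Y_\infty)]$$
for all $F\in C_c^\infty$, and by density for all Schwartz functions.

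Apply this to functions whose Fourier transforms are smooth and compactly supported away from zero. The characteristic function $\vartheta$ of $Y_\infty$ then satisfies, in the sense of distributions on $u\ne0$,
$$\vartheta'(u)=ia\,\vartheta(u)\int_0^\infty\big(e^{iur}-1_{\{r\le1\}}\big)\frac{dr}r ,$$
where the integral is improper. Continuity at zero forces $\vartheta(u)=\exp(a\log Ee^{iu\Lambda})$. This is the characteristic function of $a\Lambda+a\log a$, which proves (14).

#### 5.2.4 Return to $S$ and the $p$-values

By Cauchy–Schwarz, $m^{-2}\sum_{i,j}|R_{ij}|\le m^{-\delta/2}$. Delete each index $j$ with $m^{-1}\sum_i|R_{ij}|>m^{-\delta/4}$. The deleted fraction is at most $m^{-\delta/4}$. By Lemma 1, deletion changes each average in the theorem by $O_P(m^{-c})$.

The remaining vectors satisfy (3) with $\gamma=\delta/5$. They still do after their negatives are adjoined.

For (i), adjoin the negatives and use the first choice of $\xi$. Since $\xi(z)+\xi(-z)=e^{z^2/2}+1$,
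$$S=\sqrt{2/(\pi L)}\;Y-1+O_P(m^{-c}).$$
So (i) follows from (14), with
$$a_m=\sqrt2\,\bar a,\qquad b_m=\sqrt{2/(\pi L)}\,(\bar b+\bar a\log\bar a)-1 .$$

For (iii), use the second choice of $\xi$. The one-sided case is (14). In the two-sided case,
$$\frac1{P_j}=\frac{\xi(Z_j)+\xi(-Z_j)}2-\frac1{2\Phi(|Z_j|)} .$$
The average of the last term has variance $O(m^{-\delta/2})$, so it only shifts the centre.

For (ii), the number of neighbours of $J$ is $M^{o_P(1)}$. Hence $\max_{i\sim J}|Z_i(g)|=o_P(\sqrt L)$, and $G^0$ concentrates on indices with $Z_i(g_0)=(\sqrt2+o_P(1))\sqrt L$. But $Z_i(g_0)=R_{iJ}z_0+o_P(\sqrt L)$, and $z_0\le\sqrt{2L}$ because $w_J(g_0)\le1$. So $R_{iJ}\to1$ for these indices, $z_0/\sqrt L\to\sqrt2$ and $\theta_J(g_0)\to\sqrt2$.

For the first choice of $\xi$, this gives $\bar a\to1/\sqrt2$ and $\bar b\sim\sqrt2L$. For the second, it gives $\bar a\to1$. ∎

We also record a by-product. With $\eta=m^{-\gamma/4}$, the sum of $w_iw_j$ over pairs with $|R_{ij}|>\eta$ is at most $V+U/\eta=O_P(1)$. The deleted indices are again negligible. In the original indexing, this says
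$$\frac1{m^2}\sum_{|R_{ij}|>\eta}e^{(Z_i^2+Z_j^2)/2}=O_P(1/\log m).\tag{17}$$

### 5.3 Proof of Theorem 1

We return to the notation of Section 2, with $\sigma=1$, $L=\log m$ and $\tau=\kappa\sqrt L$. Since
$$N\ge\operatorname{rank}R\ge m^2/\operatorname{tr}R^2\ge m^\delta,$$
we have $L=O(\log n)$ and $\tau=O(1)$.

#### 5.3.1 Overfitted models

Let $g=(I-H_T)\epsilon$. For a set $B$ of $\ell$ extraneous predictors, put $\Pi_B=H_{T\cup B}-H_T$ and $\varrho_B=\|\Pi_Bg\|^2/\|g\|^2$. Then $\varrho_B$ has the Beta$(\ell/2,(N-\ell)/2)$ law. By (2),
$$BF_{T\cup B:T}=\kappa_\ell\,\Omega^{\ell/2}(1-\varrho_B)^{-(N-\ell-1)/2},\qquad \Omega=(1-r_T^2)\frac{n-1+\nu}N .$$
Chi-square concentration shows that $\Omega$ and $\|g\|^2/N$ are $1+O_P(n^{-1/2})$.

Let $\mathcal F$ be the event that $\Omega\le2$, $N/2\le\|g\|^2\le2n$, and $\|\Pi_Bg\|^2\le8|B|L$ for all admissible $B$. Since $\Pr(\chi^2_\ell>8\ell L)\le2^{\ell/2}m^{-2\ell}$, a union bound gives $\Pr(\mathcal F)\to1$.

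On $\mathcal F$, $\varrho_B\le x:=\min(1,16\ell L/N)$. Integrate against the Beta density, using
$$\int_0^xt^{\ell/2-1}(1-t)^{-1/2}dt\le x^{\ell/2}\,\frac{\sqrt\pi\,\Gamma(\ell/2)}{\Gamma((\ell+1)/2)} .$$
Stirling's formula then gives, for every $B$,
$$E[BF_{T\cup B:T};\mathcal F]\le\Big(\frac{C(k+\ell)L}{n+\nu}\Big)^{\ell/2}\le(C\ell\tau^2)^{\ell/2}.\tag{18}$$
Let $\ell_0=\lceil\log L\rceil$. By (18), the layers $\ell>\ell_0$ have total posterior odds $o_P(\tau/L)$.

Now let $\ell\le\ell_0$. Call $B$ *good* if $|R_{ij}|\le\eta$ for all distinct $i,j\in B$. The other sets form a fraction $O(m^{-c})$ of the layer. Moreover,
$$\kappa_\ell/\kappa^\ell=\exp\big(O(\ell^2/(k+1))\big),\qquad (C\ell L)^{\ell/2}=m^{o(1)} .$$
So by (18), these sets contribute $\kappa_\ell\,O_P(m^{-c})$ to $\overline{BF}_\ell$, uniformly in $\ell\le\ell_0$.

For good $B$, the Gram matrix of $(u_j)_{j\in B}$ is within $\ell\eta$ of the identity in operator norm. Expanding $\log(1-\varrho_B)$ on $\mathcal F$ gives, uniformly,
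$$BF_{T\cup B:T}=\kappa_\ell\big(1+O_P(m^{-c})\big)\prod_{j\in B}e^{Z_j^2/2}.$$
In the expansion of $S^\ell$, the tuples that do not form a good set of size $\ell$ contribute at most $\ell^2S^{\ell-2}O_P(1/L)$, by (17). By Theorem 2, $S\asymp\sqrt L$ with probability tending to one. Hence, uniformly in $\ell\le\ell_0$,
$$\overline{BF}_\ell=\kappa_\ell S^\ell\big(1+O_P(\ell^2/L^2)\big).$$
Together with Theorem 2, this proves (i).

If $k\ge\sqrt n$, we may replace $\kappa_\ell$ by $\kappa^\ell$ in the last display. If $k<\sqrt n$, then (18) shows that all layers $\ell\ge2$ together have odds $O_P(\tau^2)=o_P(\tau/L)$. In both cases, taking layers beyond the truncation to be zero,
$$\sum_{\ell\ge1}\frac{\lambda^\ell}{\ell!}\,\big|\overline{BF}_\ell-(\kappa S)^\ell\big|=o_P(\tau/L).$$
This gives (iii), since $\kappa(S-b_m)\to0$ in probability. It also gives
$$-\log\Pr(M_T\mid y,A\supseteq T)=\lambda\kappa S+o_P(\kappa/\sqrt L),$$
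which is (ii).

#### 5.3.2 Models omitting a true predictor

Suppose Assumption 3 holds, and put $b^2=C_0\log n$. Let $A$ omit a set $D\subseteq T$ of size $d\ge1$, and let $A^+=A\cup T$.

With probability tending to one, $\mathcal F$ holds and the full model has $1-r^2\ge c$. On this event, (2) and the prior show that the posterior odds of $A$ against $A^+$ are at most
$$n^{2d}\Big(1+\frac{\|(H_{A^+}-H_A)y\|^2}{2n}\Big)^{-cn},\tag{19}$$
where the constant in the exponent depends only on $f$.

Let $e_D$ be the unit vector along the component of $X\beta$ orthogonal to all columns outside $D$. Then $\langle e_D,X\beta\rangle\ge b\sqrt d$ and $H_Ae_D=0$. By a union bound, $\langle e_D,y\rangle\ge b\sqrt d/2$ for all $D$, with probability tending to one.

The direction of the residual $(I-H_{A^+})y$ is uniform on a sphere of dimension at least $cn$, and is independent of $BF_{A^+:T}$. Call $A$ *exceptional* if the inner product of this direction with $e_D$ exceeds $b\sqrt d/(4\sqrt{2n})$. By concentration on the sphere [4], this has probability at most $e^{-cb^2d}\le n^{-6d}$.

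If $A$ is not exceptional, then on the preceding events $\|(H_{A^+}-H_A)y\|\ge b\sqrt d/4$. The ratio $d\log n/n$ is bounded. So, by concavity of the logarithm, the second factor in (19) is at most $n^{-6d}$ when $C_0$ is large.

By (18), the total odds of all $A^+\supseteq T$ against $T$ have bounded expectation on $\mathcal F$. Summing over $D$, the models omitting a true predictor have total odds
$$O_P\Big(\sum_{d\ge1}k^dn^{2d}n^{-6d}\Big)=O_P(n^{-3})=o_P(\kappa/\sqrt L).$$
This removes the conditioning in (ii) and (iii). ∎
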